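\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Affine-Independence Theorem\\
for Random-Coefficient Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed logit and other random-coefficient discrete choice models are valued for the range of behavior they can reproduce. Chang, Narita, and Saito proved that these models approximate every random utility model if and only if the characteristic vectors are affinely independent. Their setting has finitely many alternatives (at least three), choice sets that include all pairs and triples, shocks with a density and convex support, and menu-independent fixed effects. We give a short, self-contained proof under the same assumptions. Necessity follows from a union bound, a triangle inequality, and an elementary lemma on half-spaces, and it comes with an explicit lower bound on the approximation error. We also show that if fixed effects must agree only across the subsets of one set of at least three alternatives, then the condition becomes affine independence on that set. This corrects an extension stated in their paper.
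\end{abstract}

\section{Introduction}

Applied work on demand often relies on random-coefficient discrete choice models. In such a model, alternative $j$ has utility
\[
U_j=\beta\cdot x_j+\eta_j+\ep_j,
\]
where $x_j$ is a vector of characteristics, $\beta$ is a random vector of tastes, $\eta_j$ is a fixed effect, and the shock vector $\ep$ is independent of $\beta$. A researcher who has fixed the distribution of $\ep$ can still choose the fixed effects and the distribution of $\beta$. Is this freedom enough to approximate the choices of every population of utility maximizers?

\citet{CNS}, henceforth CNS, answered this question for a finite set of at least three alternatives. Suppose that the choice sets include all pairs and triples, that $\ep$ has a density and convex support, and that fixed effects do not vary with the choice set. Then the answer is yes exactly when the vectors $x_j$ are affinely independent. The difficult half is necessity, which provides a single population that cannot be approximated under any admissible shock distribution, even if the tastes and the fixed effects are allowed to diverge.

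In this paper, we give a short proof of their theorem. It rests on one observation. If $\sum_j a_jx_j=0$ is an affine dependence, then
\[
a\cdot U=a\cdot\eta+a\cdot\ep
\]
does not involve $\beta$. Label the alternatives so that $a_1\le a_2\le\cdots$, and consider a population in which half of the agents have increasing utilities and half have decreasing utilities. For these agents, $U_2>U_1$ holds exactly when $a\cdot U>0$. Given $\beta$, the first event is a half-space of shocks. The second is a half-space with a different normal direction, and it does not move with $\beta$. Convexity of the support keeps two such half-spaces a definite distance apart. This argument applies directly to an arbitrary distribution of $\beta$, so there is no need to decompose it into finitely many types or to extract convergent subsequences.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the theorem and two supplements, one on other populations that cannot be approximated and one on menu-dependent fixed effects. Appendices~\ref{app:i} and~\ref{app:ii} contain the entire proof of the theorem, and Appendix~\ref{app:props} proves the supplements.

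\subsection*{Related Literature}

The theorem is due to CNS, whose paper first appeared in 2022 and incorporates parts of \citet{Saito}. We know of no proof other than theirs, and we refer throughout to the August 2026 version. Their proof of necessity has four stages.
\begin{enumerate}
\item A theorem of the alternative yields a ranking that no $\beta$ represents (their Lemma~3).
\item A tightness and subsequence argument shows that models with nonrandom $\beta$ cannot approach a strict mixture of a ranking and its reverse (their Lemma~4).
\item A ranking and its reverse are adjacent vertices of the random utility polytope (their Lemma~5). This comes from \citet{DS} when all choice sets are present, and from a separate induction otherwise.
\item A lemma on barycenters and Carath\'eodory's theorem reduce each model to a mixture with a bounded number of components. Passing to limits in the components and using the first three stages gives a contradiction (their Lemma~6).
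\end{enumerate}
Our proof replaces the first stage by Chebyshev's sum identity and the third by a union bound. The fourth stage disappears because $a\cdot U$ is free of $\beta$. Of the second stage, only the geometric core remains, as Lemma~\ref{lem:half} below.

Several ideas are taken from CNS: the mixture of a ranking and its reverse as the target, the sorting of the coefficients of an affine dependence (Step~2 of their Lemma~3), and the line-segment argument that exploits convex support (Step~4 of their Lemma~4). Our proof of sufficiency is their rescaling argument, applied to all rankings at once. What we add is the direct comparison of the events $\{U_2>U_1\}$ and $\{a\cdot U>0\}$, together with the union bound that links them to choice probabilities.

Approximation of random utility models by mixtures goes back to \citet{Dagsvik} and \citet{MT}, and the latter paper already uses the device of making the shocks negligible by rescaling. \citet{LS} study the limits of such approximation when characteristics vary continuously. \citet{NT} show that, when shocks have a density, fixed effects can match any positive choice probabilities on one choice set. We use their result only for the supplement on menu-dependent fixed effects.

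\section{Model}\label{sec:model}

The setting is that of CNS.

\medskip
\noindent\textbf{Alternatives and choice sets:} The alternatives form the set $J=\{1,\dots,N\}$, where $N\ge3$. The collection $\D$ of choice sets consists of nonempty subsets of $J$ and includes every subset with two or three elements.

\medskip
\noindent\textbf{Explanatory variables:} Alternative $j$ has characteristic vector $x_j\in\R^K$. The vectors $(x_j)_{j\in J}$ are \emph{affinely dependent} if some nonzero $a\in\R^N$ satisfies
\begin{equation}\label{eq:dep}
\sum_{j}a_j=0\qquad\text{and}\qquad\sum_{j}a_jx_j=0.
\end{equation}
Otherwise they are \emph{affinely independent}.

\medskip
\noindent\textbf{Stochastic choice functions:} A stochastic choice function $\rho$ assigns a probability vector $(\rho(D,j))_{j\in D}$ to each $D\in\D$. We write $\|\rho-\rho'\|=\max_{j\in D\in\D}|\rho(D,j)-\rho'(D,j)|$, and $\cl$ denotes closure in this norm.

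\medskip
\noindent\textbf{Rankings:} A ranking is a bijection $\pi:J\to\{1,\dots,N\}$, with larger values preferred. Its \emph{reverse} is $\pi^-=N+1-\pi$. The function $\rho^\pi$ selects the $\pi$-best element of each choice set with probability one.

\begin{definition}
A \emph{random utility model} is a mixture $\sum_\pi\nu(\pi)\rho^\pi$, where $\nu$ is a probability distribution over rankings. These models form the set $\PP_r$.
\end{definition}

\begin{definition}
A Borel probability measure $\mu$ on $\R^N$ is \emph{standard} if it has a Lebesgue density and its support $\supp\mu$ is convex. These measures form the set $\M$.
\end{definition}

\begin{definition}
Let $\mu\in\M$ and $\eta\in\R^N$, and let $m$ be a Borel probability measure on $\R^K$. Draw $\beta\sim m$ and $\ep\sim\mu$ independently, and put $U_j=\beta\cdot x_j+\eta_j+\ep_j$. The \emph{random-coefficient additive random utility model} with these parameters is
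\begin{equation}\label{eq:model}
\rho(D,j)=\Pr\bigl(U_j>U_l\text{ for all }l\in D\setminus\{j\}\bigr).
\end{equation}
As $m$ varies, these models form the set $\PP_{ra}(\eta|\mu)$.
\end{definition}

Because $\mu$ has a density, hyperplanes are $\mu$-null. In particular, ties among the $U_j$ have probability zero, and $b\cdot\ep$ has a continuous distribution function for every $b\ne0$.

\section{Main Result}\label{sec:main}

\begin{theorem}[CNS, Theorem 1]\label{thm:main}\leavevmode
\begin{itemize}
\item[(i)] If $(x_j)_{j\in J}$ are affinely independent, then $\PP_r\subseteq\cl\PP_{ra}(0|\mu)$ for every $\mu\in\M$.
\item[(ii)] If $(x_j)_{j\in J}$ are affinely dependent, then there is $\rho^*\in\PP_r$ such that, for every $\mu\in\M$,
\[
\rho^*\notin\cl\bigcup_{\eta\in\R^N}\PP_{ra}(\eta|\mu).
\]
\end{itemize}
\end{theorem}

The proof of (ii) also bounds the approximation error. Take a nonzero $a$ satisfying \eqref{eq:dep}, and label the alternatives so that $a_1\le\dots\le a_N$. The target is $\rho^*=\frac12\rho^\pi+\frac12\rho^{\pi^-}$ with $\pi(j)=j$. Let $\delta$ be the $\mu$-probability that $\ep_2-\ep_1$ is above its median while $a\cdot\ep$ is below its median. We show that $\delta>0$ and that
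\begin{equation}\label{eq:bound}
\|\rho-\rho^*\|\ge\frac{\delta}{3(N-1)}
\qquad\text{for all }\eta\in\R^N\text{ and }\rho\in\PP_{ra}(\eta|\mu).
\end{equation}

\subsection{Mixtures of an Unrepresentable Ranking and Its Reverse}

Call a ranking $\pi$ \emph{unrepresentable} if there is no $\beta\in\R^K$ such that $\beta\cdot x_j>\beta\cdot x_l$ whenever $\pi(j)>\pi(l)$. Our argument covers every such ranking and every interior mixing weight, so it also recovers the following result.

\begin{proposition}[CNS, Proposition 2]\label{prop:unrep}
If $\pi$ is unrepresentable, $\alpha\in(0,1)$, and $\mu\in\M$, then $\alpha\rho^\pi+(1-\alpha)\rho^{\pi^-}$ is at positive distance from $\bigcup_{\eta\in\R^N}\PP_{ra}(\eta|\mu)$.
\end{proposition}

\subsection{Menu-dependent Fixed Effects}

Suppose now that the probabilities \eqref{eq:model} on a choice set $D$ are computed with fixed effects $\eta_{(D,j)}$ that may depend on $D$. For $T\subseteq J$, let $\F_T$ consist of all such $\eta$ that satisfy $\eta_{(D,j)}=\eta_{(D',j)}$ whenever $D,D'\subseteq T$ and $j\in D\cap D'$. The case $T=J$ is menu independence.

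\begin{proposition}\label{prop:menu}
Let $T\subseteq J$ have at least three elements.
\begin{itemize}
\item[(i)] If $(x_j)_{j\in T}$ are affinely independent, then $\PP_r\subseteq\cl\bigcup_{\eta\in\F_T}\PP_{ra}(\eta|\mu)$ for every $\mu\in\M$.
\item[(ii)] If $(x_j)_{j\in T}$ are affinely dependent, then there is $\rho^*\in\PP_r$ that lies outside this closure for every $\mu\in\M$.
\end{itemize}
\end{proposition}

Section~3.2 of CNS states that Theorem~\ref{thm:main} remains true when fixed effects are required to agree only across the subsets of one triple. Proposition~\ref{prop:menu} shows that, for part (ii), this extension requires the triple itself to be affinely dependent. For example, the four corners of a square are affinely dependent, but any three of them are affinely independent. With these characteristic vectors and any triple $T$, every random utility model can be approximated using $\F_T$. The step of their proof that does not extend is in their Lemma~6. It treats the components of a mixture as random utility models, which they need not be when fixed effects depend on the menu. Their Theorem~1, with menu-independent fixed effects, is unaffected.

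\appendix
\section*{Appendix: Proofs}

\section{Proof of Theorem \ref{thm:main} (i)}\label{app:i}

The vectors $x_2-x_1,\dots,x_N-x_1$ are linearly independent. So for each ranking $\pi$ there is $\beta_\pi$ with $\beta_\pi\cdot(x_j-x_1)=\pi(j)-\pi(1)$ for all $j$. Given $\rho=\sum_\pi\nu(\pi)\rho^\pi$, draw $\pi\sim\nu$ independently of $\ep$, and set $\beta=n\beta_\pi$ and $\eta=0$. This defines $\rho_n\in\PP_{ra}(0|\mu)$, with
\[
U_j-U_l=n\bigl(\pi(j)-\pi(l)\bigr)+\ep_j-\ep_l.
\]
If $|\ep_j-\ep_l|<n$ for all $j$ and $l$, then $U$ orders the alternatives as $\pi$ does. Hence
\[
\|\rho_n-\rho\|\le\mu\Bigl(\max_{j,l}|\ep_j-\ep_l|\ge n\Bigr),
\]
which tends to zero as $n\to\infty$. \qed

\section{Proof of Theorem \ref{thm:main} (ii)}\label{app:ii}

We need one lemma, proved in Section~\ref{app:lemma}. The symbol $\triangle$ denotes symmetric difference.

\begin{lemma}\label{lem:half}
Let $\mu\in\M$, let $a,b\in\R^N$ be linearly independent, and let $E=\{a\cdot\ep>z\}$ satisfy $0<\mu(E)<1$. Then there is $\delta>0$ such that $\mu(E\sd\{b\cdot\ep>s\})\ge\delta$ for every $s\in\R$.
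\end{lemma}

Take a nonzero $a$ satisfying \eqref{eq:dep}, and label the alternatives so that $a_1\le\dots\le a_N$. Then $a_1<0<a_N$. Let $\pi(j)=j$ and $\rho^*=\frac12\rho^\pi+\frac12\rho^{\pi^-}$. This target does not depend on $\mu$.

Fix $\mu\in\M$, and choose $z$ so that $E=\{a\cdot\ep>z\}$ has measure $\frac12$. Put $b=(-1,1,0,\dots,0)$. Since $N\ge3$, we have $b_N=0<a_N$, so $a$ and $b$ are linearly independent. Let $\delta>0$ be given by Lemma~\ref{lem:half}.

Now take any $\eta$ and any $\rho\in\PP_{ra}(\eta|\mu)$, with utility vector $U$, and put $\gamma=(N-1)\|\rho-\rho^*\|$. It suffices to show that $\delta\le3\gamma$, which is \eqref{eq:bound}. Define the events
\[
A=\{U_1<\dots<U_N\},\quad B=\{U_1>\dots>U_N\},\quad G=\{U_2>U_1\},\quad H=\{a\cdot U>0\}.
\]

\noindent\textbf{Step 1:} $\Pr(A)\ge\frac12-\gamma$ and $\Pr(B)\ge\frac12-\gamma$.

\begin{proof}
Suppose that there are no ties, that $U_1<U_2$, and that $A$ fails. The smallest $j$ with $U_j>U_{j+1}$ is then the best element of $\{j-1,j,j+1\}$. By the union bound,
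\[
\Pr(A)\ge\rho(\{1,2\},2)-\sum_{j=2}^{N-1}\rho(\{j-1,j,j+1\},j).
\]
The right side has $N-1$ terms. Under $\rho^*$ the first is $\frac12$ and the others are zero, so $\Pr(A)\ge\frac12-\gamma$. Reading the alternatives from $N$ down to $1$ gives the bound for $B$.
\end{proof}

\noindent\textbf{Step 2:} $\Pr(G\sd H)\le2\gamma$ and $|\Pr(H)-\frac12|\le\gamma$.

\begin{proof}
Since $\sum_ja_j=0$, expanding the products gives
\[
\sum_{j<l}(a_l-a_j)(U_l-U_j)=N\,(a\cdot U).
\]
The left side is positive on $A$ and negative on $B$. Thus $H$, like $G$, contains $A$ and is disjoint from $B$. It follows that $\Pr(G\sd H)\le1-\Pr(A)-\Pr(B)$ and $\Pr(A)\le\Pr(H)\le1-\Pr(B)$. Now apply Step~1.
\end{proof}

\noindent\textbf{Step 3:} $\delta\le3\gamma$.

\begin{proof}
Since $\sum_ja_jx_j=0$, we have $H=\{a\cdot\ep>-a\cdot\eta\}$. So one of $E$ and $H$ contains the other, and $\Pr(E\sd H)=|\Pr(H)-\frac12|\le\gamma$. For each fixed $\beta$, the event $G$ has the form $\{b\cdot\ep>s\}$. Because $\beta$ and $\ep$ are independent, integrating the bound of Lemma~\ref{lem:half} over $\beta$ gives $\Pr(E\sd G)\ge\delta$. Therefore
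\[
\delta\le\Pr(E\sd G)\le\Pr(E\sd H)+\Pr(H\sd G)\le3\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:half}}\label{app:lemma}

Choose $s_0$ with $\mu(b\cdot\ep>s_0)=\mu(E)$, and put $Y(\ep)=b\cdot\ep-s_0$ and $Z(\ep)=a\cdot\ep-z$. The sets $\{Y>0>Z\}$ and $\{Y<0<Z\}$ both have measure
\[
\delta:=\mu(E)-\mu(Y>0,\,Z>0).
\]
The set $E\sd\{b\cdot\ep>s\}$ contains the first of them if $s\le s_0$ and the second if $s\ge s_0$. It remains to show that $\delta>0$.

Suppose that $\delta=0$. The two sets are then open and null, so $YZ\ge0$ on $\supp\mu$. Moreover, $\{Y<0,\,Z<0\}$ and $\{Y>0,\,Z>0\}$ have the positive measures $1-\mu(E)$ and $\mu(E)$. Pick $p\in\supp\mu$ in the former and $q\in\supp\mu$ in the latter, with
\[
Y(p)Z(q)\ne Z(p)Y(q).
\]
This is possible because, given $p$, the linear independence of $a$ and $b$ makes the set of excluded points $q$ a hyperplane, which is null.

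Along the segment $(1-t)p+tq$, $0\le t\le1$, both $Y$ and $Z$ increase from negative to positive values. They vanish when $t/(1-t)$ equals $-Y(p)/Y(q)$ and $-Z(p)/Z(q)$, respectively. These two points are distinct, and $YZ<0$ between them. But the segment lies in the convex set $\supp\mu$, a contradiction. \qed

\section{Proofs of Propositions \ref{prop:unrep} and \ref{prop:menu}}\label{app:props}

\subsection{Proof of Proposition \ref{prop:unrep}}

Label the alternatives so that $\pi(j)=j$. The origin lies in the convex hull of the vectors $x_{j+1}-x_j$, since otherwise a separating hyperplane would give a $\beta$ representing $\pi$. So $\sum_{j<N}\lambda_j(x_{j+1}-x_j)=0$ for some probability vector $\lambda$. Define $a\in\R^N$ by
\[
a\cdot u=\sum_{j<N}\lambda_j(u_{j+1}-u_j)\qquad\text{for all }u\in\R^N.
\]
Then $\sum_ja_jx_j=0$, and $a\cdot u$ is positive for strictly increasing $u$ and negative for strictly decreasing $u$. In particular $a\ne0$, so at least one of $(-1,1,0,\dots)$ and $(0,-1,1,\dots)$, padded with zeros, is linearly independent of $a$. Call it $b$.

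Now repeat Appendix~\ref{app:ii} with $\rho^*=\alpha\rho^\pi+(1-\alpha)\rho^{\pi^-}$, with $G=\{b\cdot U>0\}$, and with $z$ chosen so that $\mu(E)=\alpha$. Step~1 gives $\Pr(A)\ge\alpha-\gamma$ and $\Pr(B)\ge1-\alpha-\gamma$. The events $G$ and $H$ still contain $A$ and are disjoint from $B$, so $\Pr(G\sd H)\le2\gamma$ and $|\Pr(H)-\alpha|\le\gamma$. Step~3, with $\alpha$ in place of $\frac12$, gives $\delta\le3\gamma$. \qed

\subsection{Proof of Proposition \ref{prop:menu}}

The marginal of $\mu\in\M$ on $\R^T$ is standard: it has a density, and its support is the closure of the projection of the convex set $\supp\mu$. Fixed effects in $\F_T$ are menu-independent on the choice sets contained in $T$. Hence Theorem~\ref{thm:main} applies to those choice sets, with $T$ in place of $J$. To obtain (ii), take the target that the theorem provides on $T$ and extend its rankings to $J$ in any way.

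For (i), we use the following theorem of \citet{NT}. \emph{If a random vector $W\in\R^d$ has a density and $p\in\R^d$ is a probability vector with positive entries, then there is $v\in\R^d$ such that $\Pr(v_j+W_j>v_l+W_l\text{ for all }l\ne j)=p_j$ for every $j$.}

Fix $\rho\in\PP_r$ and $\tau>0$. By Theorem~\ref{thm:main}~(i) applied to $T$, some distribution $m$ matches $\rho$ to within $\tau$ on all choice sets $D\subseteq T$, with zero fixed effects on those sets. Keep this $m$, and consider any other $D\in\D$. The vector $W=(\beta\cdot x_j+\ep_j)_{j\in D}$ has a density, since $\ep$ has one and is independent of $\beta$. Membership in $\F_T$ places no restriction on $(\eta_{(D,j)})_{j\in D}$. So we can choose these fixed effects to produce a positive probability vector within $\tau$ of $\rho(D,\cdot)$. Doing this for each such $D$ gives a model within $\tau$ of $\rho$. \qed

\end{document}
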